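# Complete exploitation of Bayes-optimal in-context learners

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent trained against many different co-players learns to identify its current co-player and adapt within an episode. Weis et al. (2026) found that this ability makes agents extortable in the iterated prisoner's dilemma. We ask how much can be taken from such an agent when its training succeeds perfectly. For the Bayes-optimal learner of their pool of random memory-one co-players, the answer is almost everything. A simple co-player follows a memory-one strategy for $\tilde O(\sqrt T)$ of the $T$ rounds, in expectation, and then defects forever. The learner keeps cooperating until nearly the end of the game. We prove that the exponent $1/2$ cannot be improved. Both results hold in every symmetric prisoner's dilemma, and the attack extends to learners whose decisions are approximately optimal. With the payoffs of Weis et al., the exploiter earns $2-o(1)$ per round, whereas extortion yields at most $3/2$. Diversity itself creates this gap: the Bayes-optimal learner of the smaller pool of reactive strategies concedes at most $3/2+o(1)$.

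## 1 Introduction

Sequence models trained on a distribution of tasks acquire learning algorithms that run in context. The optimum of such training is the Bayes-optimal policy for the task distribution (Duff, 2002; Ortega et al., 2019), and trained agents approach it on small problems (Mikulik et al., 2020). When the tasks are co-players, this policy may later meet a co-player who knows how it was trained. What that co-player can achieve is therefore a basic property of the training scheme.

Weis et al. (2026), building on Meulemans et al. (2025), use this vulnerability to obtain cooperation. They train an agent against uniformly random memory-one strategies, freeze it, and train a second agent against it. The second agent learns to extort the first in the sense of Press and Dyson (2012), and two such extortioners then shape each other toward cooperation. Their two training methods produce exploiters that earn about $0.9$ and $1.25$ per round. They leave undecided whether the difference lies in the victim or in the exploiter. We study the case in which both are optimal.

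Earlier work on exploiting learners is of two kinds. The first is experimental. Lu et al. (2022) push gradient learners below the payoff of mutual defection, and Khan et al. (2024) push them close to the worst possible payoff. Lu et al. attribute the effect to the learner's slow updates, and they recover ordinary extortion against a learner that best-responds.

The second kind is theoretical. It treats no-regret learners and learners that respond to empirical action frequencies (Braverman et al., 2018; Deng et al., 2019; Ahmadi et al., 2026). The closest strategy in form to ours is the free-fall contract of Guruganesh et al. (2024), which pays a learner for a while and then stops paying. Learners of this type almost always defect in the prisoner's dilemma, since defection is dominant. Attacks on bandit algorithms show that a little corrupted data can have a lasting effect (Jun et al., 2018; Xu et al., 2021). They work by making the better actions look bad. Our learner knows the payoff matrix, knows that defection is safe, observes each of its losses, and plans exactly.

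Our contributions are three. We construct a co-player that exploits the Bayes-optimal learner in all but $\tilde O(\sqrt T)$ rounds. We prove a lower bound that matches up to logarithms. We also show that the vulnerability disappears for a smaller pool, and for a slightly suboptimal learner. The proofs never compute the Bayes-optimal policy. They determine its individual actions by comparing the value of one more round with the value of one more observation.

## 2 Problem setup and methods

**The game.** A learner and a co-player simultaneously choose C or D in each of $T$ rounds. An outcome $ab$ lists the learner's action first. The learner receives
$$u(\mathrm{CC})=1,\qquad u(\mathrm{CD})=-\ell,\qquad u(\mathrm{DC})=1+g,\qquad u(\mathrm{DD})=0,$$
where $g,\ell>0$, and the co-player receives $u(ba)$. Every symmetric prisoner's dilemma has this form after normalization. Weis et al. use $g=\ell=1$. Payoffs are summed without discounting. We write $L$ for the number of rounds whose outcome is **not** CD.

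**The tabular pool.** We describe a memory-one co-player by its probabilities of *switching* its own action after the outcomes CC, CD, DC and DD, in that order:
$$\theta=(x,y,z,w).$$
In the pool of Weis et al., these four numbers and the probability of opening with C are independent and uniform on $[0,1]$. Suppose the learner has seen $N_s$ responses to outcome $s$, of which $k_s$ were switches. Its posterior $\nu$ on $\theta$ is then the product of the four distributions $\mathrm{Beta}(k_s+1,N_s-k_s+1)$.

**In-context learners.** Let $V_n(s,\nu)$ be the largest expected payoff over $n$ remaining rounds, given last outcome $s$ and posterior $\nu$. Let $Q_n(s,\nu,a)$ be the same maximum when the next action must be $a$.

A learner is **$\delta$-accurate** if, after every nonempty history it can reach, its possibly random action $a$ satisfies
$$\mathbb E\,Q_n(s,\nu,a)\ge V_n(s,\nu)-\delta .$$
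A learner is **Bayes-optimal** if it maximizes expected payoff against the pool. The pool gives positive probability to every sequence of responses, so all Bayes-optimal learners are $0$-accurate, however they break ties. A softmax over $Q$ at inverse temperature $\beta$ is $(1/\beta)$-accurate.

**The extortion benchmark.** For $g=\ell=1$, all four outcomes satisfy
$$u(ba)\le \tfrac32-\tfrac12\,u(ab).\tag{1}$$
A best responder earns at least $0$, because it could always defect. Extortion therefore yields at most $3/2$ per round.

**The con.** Fix a small constant $\alpha>0$ and let $M=\lceil\sqrt T\log^2T\rceil$. Our co-player has two stages.

1. **Bait.** Draw $(y,z)$ uniformly from $B=[\alpha,2\alpha]\times[\alpha^2,2\alpha^2]$. Open with D and follow $\theta=(0,y,z,0)$.
2. **Sting.** Let $\sigma$ be the first round in which the co-player defects and after which $N_{\rm CC},N_{\rm DD},k_{\rm CD},k_{\rm DC}$ are all at least $M$. Defect in every later round.

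We set $\sigma=T$ if there is no such round. The con needs no access to the learner's policy.

## 3 Results

The con teaches the learner two lessons. Mutual cooperation is never betrayed, and the only way back to it is to endure exploitation. We first state what this achieves, then explain the mechanism, and finally identify learners that resist it.

### 3.1 Optimal inference permits complete exploitation

**Theorem 1.** *For all $g,\ell>0$ there is an $\alpha>0$ such that, for every $\delta\ge0$ and every $\delta$-accurate learner, the con achieves*
$$\mathbb E L=O\big(\sqrt T\log^{5/2}T+\delta T\big).$$

**Theorem 2.** *For all $g,\ell>0$ there is a $c>0$ such that, for all large $T$, every Bayes-optimal learner and every co-player satisfy*
$$L\ge c\sqrt T/\log T\qquad\text{with probability one.}$$

The constants depend only on $g$ and $\ell$. The co-player's total payoff lies between $(1+g)T-(1+g+\ell)L$ and $(1+g)T-gL$. Hence the largest expected payoff against a Bayes-optimal learner is
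$$(1+g)T-\tilde\Theta(\sqrt T).$$
Every optimal exploiter leaves the learner with $-\ell T+\tilde O(\sqrt T)$, and itself cooperates in only $\tilde O(\sqrt T)$ rounds in expectation. For $g=\ell=1$ the payoffs per round tend to $2$ and $-1$.

Theorem 1 also covers the Bayes-optimal response to a mixture of the tabular pool with arbitrary agents that always open with C. The con's first move removes those agents from the posterior.

### 3.2 Mechanism analysis: From temptation to exploitation

This section gives the intuition. The proofs are in Appendices A–C.

**Step 1: Temptation makes the learner collect the bait.** The bait rarely retaliates and forgives comparatively quickly. The best response exploits it until it retaliates, then cooperates until forgiven. Play therefore runs through the cycle
$$\mathrm{CC}\to\mathrm{DC}\to\mathrm{DD}\to\mathrm{CD}\to\mathrm{CC}.$$
The learner always ends mutual cooperation itself. The co-player can thus display forgiveness $M$ times without once displaying betrayal.

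**Step 2: The evidence makes waiting look worthwhile.** The sting adds no observations after CC. The learner continues to expect that mutual cooperation, once restored, will last on the order of $M$ rounds or more. Its estimate of the forgiveness probability $y$ falls, but stays above $M/T$. It therefore expects to wait at most about $T/M$ rounds. Waiting looks profitable when $M\gg\sqrt T$.

**Step 3: Exploration does not rescue the learner.** The learner might still defect to test whether mutual defection offers a quicker way back. Doing so delays the expected recovery by one round, which costs a constant. We show that the information gained is worth $o(1)$. A Bayes-optimal learner therefore cooperates in *every* round of the sting, except possibly the last $M$.

**Step 4: With less bait, the learner stops waiting.** If $L\ll\sqrt T$, then by the middle of the game the estimate of $y$ is $O(L/T)$. The other three parameters have been sampled at most $L$ times. The learner then believes that it can reach any outcome in about $L$ rounds. A round of waiting costs $\ell$ and gains only about $L^2/T$.

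### 3.3 Smaller pools and suboptimal learners can be safer

A *reactive* co-player cooperates with probability $p$ after the learner's C and with probability $q$ after the learner's D. These strategies form a subfamily of the memory-one strategies. The reactive pool draws $p$, $q$ and the opening probability independently and uniformly.

**Proposition 3.** *Let $g=\ell=1$. A Bayes-optimal learner for the reactive pool earns at least $-O(\sqrt{T\log T})$ against every co-player, with probability one. By (1), no co-player earns more than $\frac32T+O(\sqrt{T\log T})$ against it.*

Enlarging the pool thus raises the exploiter's limiting payoff from at most $3/2$ to $2$. For the larger pool, safety is available at a small cost in training performance.

**Proposition 4.** *For all $g,\ell>0$, some learner comes within $O(\sqrt T\log T)$ of the Bayes-optimal payoff against the tabular pool and earns at least $-T^{3/4}-\ell$ against every co-player.*

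In particular, accuracy at every history cannot be replaced in Theorem 1 by near-optimality on average. Both propositions are proved in Appendix D.

## 4 Conclusion

The ideal in-context learner of the memory-one pool can be driven to its worst outcome in all but $\tilde\Theta(\sqrt T)$ rounds. Its optimal exploiter does not sustain the reciprocity on which cooperation through mutual extortion relies. This does not contradict the experiments of Weis et al. Our bounds are asymptotic and give no numerical prediction at their horizon $T=100$, and trained networks need not be accurate on rare histories. The results do show that longer horizons and more exact inference need not make an agent safer. The exact logarithmic factor, pools with longer memory, and mixtures with general co-learners remain open.

## A Additional details on methods

### A.1 Notation and standard facts

Throughout, $T$ is large and $n\le T$. Asymptotic notation may depend on $g,\ell,\alpha$ and is uniform in everything else. Let $\Lambda=1+g+\ell$ be the range of $u$, and write $\nu(f)=\int f\,\mathrm d\nu$.

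Let $v_n^\pi(s,\theta)$ be the expected payoff of policy $\pi$ against $\theta$ in the $n$ rounds following outcome $s$. For any distribution $\nu$ on $\theta$, put
$$V_n(s,\nu)=\max_\pi\nu\big(v_n^\pi(s,\cdot)\big),\qquad U_n(s,\nu)=u(s)+V_n(s,\nu).$$
With $v_n^*=\max_\pi v^\pi_n$, the *Bayes regret* is
$$W_n(s,\nu)=\nu\big(v_n^*(s,\cdot)\big)-V_n(s,\nu).$$
Defecting in an extra final round shows that $V_n\ge V_{n-1}$.

Consider one response with switching probability $p$, and let $\bar p=\nu(p)$. The updated posterior $\nu'$ equals $\nu^1$ after a switch and $\nu^0$ otherwise, where
$$\bar p\,\mathrm d\nu^1=p\,\mathrm d\nu,\qquad(1-\bar p)\,\mathrm d\nu^0=(1-p)\,\mathrm d\nu.$$
If $b$ is the response to $s$, then $Q_n(s,\nu,a)=\mathbb E\,U_{n-1}(ab,\nu')$.

**Beta distributions.** Let $p\sim\mathrm{Beta}(k+1,N-k+1)$. Then $\Pr(p\le t)=\Pr(\mathrm{Bin}(N+1,t)\ge k+1)$. For $N\ge1$, Bernstein's inequality gives, with probability at least $1-T^{-3}$,
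$$|p-k/N|=O\big((\sqrt{k\log T}+\log T)/N\big).\tag{2}$$
For every $N\ge 0$ the density is at most $N+1$, so
$$\mathbb E\min(T,1/p)\le(N+1)(1+\log T).\tag{3}$$

**Relative values.** Fix $\theta$ and a stationary policy $f$. Suppose that a number $\rho$ and a function $h$ satisfy
$$h(s)+\rho=u(s)+\mathbb E_\theta[h(f(s)b)\mid s]\quad\text{for all }s.\tag{4}$$
Put $\Gamma(s,a)=\mathbb E_\theta[h(f(s)b)-h(ab)\mid s]$. Telescoping gives, for every policy $\pi$,
$$\Big|v_n^\pi(s,\theta)-n\rho+\mathbb E\sum_{t=1}^n\Gamma(s_{t-1},a_t)\Big|\le\max h-\min h+\Lambda.\tag{5}$$

**UCRL2.** We use Theorem 2 of Jaksch et al. (2010). Consider a Markov decision process with $S$ states, $A$ actions, rewards in $[0,1]$ and optimal average reward $\rho^*$. Suppose every state can be reached from every other in expected time at most $\Delta$. For each $n>1$, the algorithm UCRL2 with confidence parameter $\xi$ collects at least
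$$n\rho^*-34\Delta S\sqrt{An\log(n/\xi)}$$
in $n$ steps, with probability at least $1-\xi$. It needs no knowledge of $n$, $\Delta$ or the transition probabilities.

### A.2 The values of position and information

Define
$$d(\theta)=\min\Big\{T,\ \frac1{x+z}+\frac1{y+w}\Big\}\ge1 .$$
To *walk* to an outcome means to play uniformly random actions until that outcome occurs.

**Lemma A.1.** *The duration $\tau$ of any walk satisfies $\mathbb E_\theta\min(\tau,T)\le6d(\theta)$. For all $s,s',\nu$,*
$$|U_n(s,\nu)-U_n(s',\nu)|\le7\Lambda\,\nu(d),\tag{6}$$
$$U_n(\mathrm{CC},\nu)\ge U_n(\mathrm{DC},\nu)-2\Lambda-6\Lambda\,\nu(xd).\tag{7}$$

*Proof.* After the first round of a walk, the co-player's actions form a Markov chain with switching probabilities $(x+z)/2$ and $(y+w)/2$. Let $r$ be the smaller one. From any outcome, the required co-player action appears within $1+1/r$ rounds in expectation. The learner's action in that round is the required one with probability $1/2$. Hence $\mathbb E\tau\le2+2/r$, which gives the first claim.

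For (6), walk from $s$ to $s'$, discard the observations, and run an optimal $n$-round policy for $(s',\nu)$ until time expires. Given $\theta$, this run has its usual law. Each round of delay loses at most $\Lambda$, and $|u(s)-u(s')|\le\Lambda$.

For (7), begin by playing D. This reaches DC except with probability $x$, in which case we walk there. The expected delay, truncated at $T$, is at most $1+6xd$. ∎

**Lemma A.2.** *For all $s,\nu$, we have $W_n(s,\nu)=O\big(\nu(d)\sqrt{T\log T}\big)$.*

*Proof.* Run UCRL2 with $\xi=T^{-2}$, taking outcomes as states and rescaled payoffs as rewards. If $d(\theta)=T$, its regret against $\theta$ is trivially at most $\Lambda d(\theta)$. Otherwise we may take $\Delta=6d(\theta)$. With probability at least $1-1/T$, its payoff in the first $n$ rounds is then at least
$$n\rho^*(\theta)-O\big(d(\theta)\sqrt{T\log T}\big)\quad\text{for all }n\le T.\tag{8}$$
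Repeating optimal $n$-round policies shows that $\min_s v_n^*(s,\theta)\le n\rho^*(\theta)$. Applying (6) to a point mass gives $v^*_n(s,\theta)\le n\rho^*(\theta)+O(d(\theta))$. Integrate over $\nu$. ∎

The next lemma compares the value of one observation with the value of perfect information (Howard, 1966). Its second part uses the simulation argument of Kearns and Singh (2002).

**Lemma A.3.** *Let $\nu$ be a product of Beta distributions, and let $p$ be the switching probability after an outcome $e$. Suppose $p$ lies in an interval of length $\eta$ with $\nu$-probability at least $1-T^{-2}$. Let $\nu'$ be the posterior after one response to $e$. For every $s$, the quantity $I=\mathbb E V_n(s,\nu')-V_n(s,\nu)$ satisfies*

1. $I\le\eta\,W_n(s,\nu)+\Lambda/T$,
2. $I\le7\Lambda\,\eta^2\,T\,\nu(d)+3\Lambda/T$.

*Proof.* Let the interval be $[p_-,p_+]\subseteq[0,1]$, and let $\nu_p$ be $\nu$ conditioned on $p$. Put
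$$r_\pi(p)=V_n(s,\nu_p)-\nu_p(v_n^\pi)\in[0,\Lambda T],\qquad P=\min_\pi\nu(r_\pi).$$
Thus $P=\mathbb E V_n(s,\nu_p)-V_n(s,\nu)$ is the value of learning $p$ exactly. By the formulas for $\nu^1$ and $\nu^0$,
$$P-I=\min_\pi\nu(p\,r_\pi)+\min_\pi\nu((1-p)\,r_\pi)\ge(p_-+1-p_+)(P-\Lambda/T).$$
Hence $I\le\eta P+\Lambda/T$. Since $P\le W_n(s,\nu)$, part 1 follows.

For part 2, draw $q$ independently from the marginal law of $p$. Play the Bellman-optimal policy for $\nu_q$. This policy treats $q$ as the true value and updates only the other three parameters. Call its belief after $t$ rounds $\nu_{q,t}$.

Condition on $p$ and $q$. The policy's accumulated payoff plus its believed continuation value has zero drift in rounds that follow an outcome other than $e$. After $e$, the drift is $p-q$ times a difference of two values of $U$. By (6), its absolute value is at most $7\Lambda|p-q|\,\nu_{q,t}(d)$. The other three parameters are updated correctly, so $\nu_{q,t}(d)$ is a martingale with mean $\nu_q(d)$. The policy therefore earns at least
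$$V_n(s,\nu_q)-7\Lambda|p-q|\,T\,\nu_q(d).$$
Use this bound when $p$ and $q$ both lie in the interval, and bound the loss by $\Lambda T$ otherwise. Averaging gives $P\le7\Lambda\eta T\nu(d)+2\Lambda/T$. ∎

## B Theoretical analysis of the con

We impose finitely many upper bounds on $\alpha$, each depending only on $g$ and $\ell$.

### B.1 The bait is short

Let $f$ be the policy that plays the opposite of the co-player's previous action. Call any other action a *deviation*.

**Lemma B.1.** *For small $\alpha$ there is a constant $\varepsilon\in(0,1/4]$ such that, whenever $(y,z)\in B$ and $x,w\le\varepsilon$, every policy $\pi$ satisfies*
$$v_n^*(s,\theta)-v_n^\pi(s,\theta)\ge\tfrac g4\,\mathbb E_\theta^\pi[\text{number of deviations}]-O(1).$$

*Proof.* For $x=w=0$, equation (4) is solved by
$$\rho=\frac{1+g+z-\ell z/y}{1+2z+z/y},$$
$$h(\mathrm{CD})=0,\quad h(\mathrm{DD})=-\rho,\quad h(\mathrm{CC})=\frac{\rho+\ell}y,\quad h(\mathrm{DC})=h(\mathrm{CC})+\rho-1 .$$
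As $\alpha\to0$, we have $\rho\to1+g$ uniformly on $B$.

If the co-player is about to cooperate with probability $q$, the advantage of C over D under $h$ is $(1-q)\rho-q(\rho-1)$. This tends to $1+g$ after CD and DD, and to $-g$ after CC and DC. For small $\alpha$, every deviation therefore has $\Gamma\ge g/2$.

The chain induced by $f$ is irreducible for all $x,w\le1/4$. So the solution of (4) with $h(\mathrm{CD})=0$ is continuous in $\theta$ there. By compactness, for some $\varepsilon$ the function $h$ stays bounded and every deviation has $\Gamma\ge g/4$ when $x,w\le\varepsilon$. Apply (5) to $f$ and to $\pi$. ∎

The bait lies on a face of the parameter cube that has prior probability zero. We handle this by dividing the play into phases, in each of which the bait is plausible under the current posterior.

**Lemma B.2.** *Against a $\delta$-accurate learner, $\mathbb E\sigma=O(\sqrt T\log^{5/2}T+\delta T)$.*

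*Proof.* Let the co-player continue baiting for all $T$ rounds. This does not change the law of $\sigma$. Let $X$ be the learner's total number of deviations.

Write $\mathbb E^\circ$ for expectation when $x=w=0$ and $(y,z)$ is uniform on all of $[0,1]^2$. Then $\mathbb EX=\alpha^{-3}\,\mathbb E^\circ[1_BX]$. Under $\mathbb E^\circ$, the conditional law of $(y,z)$ given the history is the learner's posterior.

*Phases.* The first phase begins after round 1. A phase ends when $N_{\rm CC}+1$ or $N_{\rm DD}+1$ has doubled since its start, or when the game ends. There are $O(\log T)$ phases.

Condition on the history $\mathcal H$ at the start of a phase. Let it have last outcome $s$, posterior $\nu$, counts $N_{\rm CC},N_{\rm DD}$, and $n$ rounds remaining. Let $\lambda$ be the length of the phase and $X'$ its number of deviations.

Define a policy $\pi$ that follows the learner until the phase ends or the co-player switches after CC or DD. Afterwards $\pi$ plays Bayes-optimally. We couple its play against $(x,y,z,w)$ with the learner's play against $(0,y,z,0)$. To do so, turn each response to CC into a switch with probability $x$, and each response to DD with probability $w$, independently. The two plays agree until the first such switch.

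In this coupling $\pi$ follows the learner for at most $\lambda$ rounds. By $\delta$-accuracy,
$$\nu(v_n^*-v_n^\pi)\le W_n(s,\nu)+\delta\,\mathbb E^\circ[\lambda\mid\mathcal H].\tag{9}$$
The integrand on the left is nonnegative. Restrict it to the set
$$(y,z)\in B,\qquad x\le\frac{\varepsilon}{N_{\rm CC}+1},\qquad w\le\frac\varepsilon{N_{\rm DD}+1}.$$
Since $k_{\rm CC}=k_{\rm DD}=0$, the last two conditions have joint $\nu$-probability at least $(1-e^{-\varepsilon})^2$. They are independent of $(y,z)$.

The phase contains at most $N_{\rm CC}+1$ responses to CC and $N_{\rm DD}+1$ responses to DD. On the restricted set, conditionally on the play against $(0,y,z,0)$, the two plays therefore agree throughout the phase with probability at least $1-2\varepsilon\ge1/2$. Lemma B.1 and (9) now give
$$\mathbb E^\circ[1_BX'\mid\mathcal H]=O\big(1+W_n(s,\nu)+\delta\,\mathbb E^\circ[\lambda\mid\mathcal H]\big).$$
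Moreover,
$$\nu(d)\le\mathbb E^\circ[\min(T,1/y)+\min(T,1/z)\mid\mathcal H],$$
and the right side has mean $O(\log T)$. Applying Lemma A.2 and summing over phases yields
$$\mathbb EX=O(\sqrt T\log^{5/2}T+\delta T).$$

*Cycles.* Divide the rounds after the first into complete blocks of four. Call a block *active* if its first round is at most $\sigma$. This is determined before the block begins. The number $J$ of active blocks is at least $\sigma/4-1$.

Given $(y,z)$, draw the successive responses to CD and to DC in advance. At the start of a block, the next unused responses to both are switches with conditional probability $yz\ge\alpha^3$. In that event, either the learner deviates in the block or play goes once around the cycle of Section 3.2.

A cycle increases all four counts in the definition of $\sigma$, and it contains a defection by the co-player. So at most $M+1$ active blocks are cycles. It follows that $\alpha^3\,\mathbb EJ\le M+1+\mathbb EX$. ∎

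### B.2 A baited learner cooperates

Call a posterior **baited** if its counts are at most $T$ and
$$k_{\rm CC}=k_{\rm DD}=0,\qquad N_{\rm CC},\,N_{\rm DD},\,k_{\rm CD},\,k_{\rm DC}\ge M,$$
$$\hat y:=\frac{k_{\rm CD}}{N_{\rm CD}}\le3\alpha,\qquad\frac{\alpha^2}2\le\frac{k_{\rm DC}}{N_{\rm DC}}\le3\alpha^2 .$$

Put $\eta=3(\log T)/M$. By (2) and the inequality $(1-\eta)^M\le T^{-3}$, a baited posterior gives probability at least $1-4T^{-3}$ to
$$G=\{x,w\le\eta,\quad\hat y/2\le y\le2\hat y,\quad z\ge\alpha^2/4\}.$$
Since $\hat y\ge M/T$, on $G$ we have $d=O(T/M)$ and $(x+w)/y=o(1)$. Using $\eta T/M=o(1)$ and the formula for a Beta mean, we obtain
$$\nu((x+w)d)=o(1),\qquad\nu(y)\le4\alpha,\qquad\nu(x+y+z)\le6\alpha.\tag{10}$$

**Lemma B.3.** *If $\nu$ is baited, then for all $s$ and $n$,*
$$V_n(s,\nu)\ge(1-o(1))n-O(T/M),\qquad W_n(s,\nu)=O(\sqrt{T\log T}).$$

*Proof.* For the policy that always cooperates, put $H=(1+\ell)/(x+y)$. Equation (4) is solved by $\rho=1-xH$ and
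$$h(\mathrm{CD})=0,\quad h(\mathrm{CC})=H,\quad h(\mathrm{DD})=wH-\rho,\quad h(\mathrm{DC})=H+(1+g-\rho-zH).$$
On $G$ we have $\rho=1-o(1)$, and $h$ has range $O(T/M)$. The complement of $G$ contributes $O(T^{-2})$ to any value. So (5) proves the first claim.

If $\hat y\ge\alpha^3$, then $\nu(d)=O(1)$, and Lemma A.2 proves the second claim.

Suppose instead that $\hat y<\alpha^3$. On $G$ we then have $zH\ge z/(2y)\ge1/(16\alpha)\ge1+g$ for small $\alpha$, and $wH=o(1)$. Hence $h(\mathrm{DC})\le h(\mathrm{CC})$ and $h(\mathrm{DD})\le h(\mathrm{CD})$, so $\Gamma\ge0$. By (5), always cooperating has regret $O(T/M)=O(\sqrt T)$ on $G$. ∎

Put $\kappa=1/(2+2g)$.

**Lemma B.4.** *If $\nu$ is baited and $n\ge M$, then $V_n(s,\nu)\ge V_{n-1}(s,\nu)+\kappa$ for every $s$.*

*Proof.* Let $\pi$ be optimal for $n-1$ rounds. Let $E$ be the event that the co-player cooperates in one of the first $n-2$ of them. The payoff of $\pi$ is at most $(1+g)n$ on $E$ and at most $1+g$ off $E$. Since $T/M=o(n)$, Lemma B.3 implies
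$$\Pr(E)\ge2\kappa-o(1).$$

We build an $n$-round policy by inserting one round into $\pi$. Off $E$, follow $\pi$ and defect in the extra final round. On $E$, follow $\pi$ through the co-player's first cooperation. Let $a$ be the action that $\pi$ prescribes next. Then proceed as follows.

1. Play C and observe the co-player's action $b$.
2. Play $a$ and observe the co-player's action $b'$.
3. If $b'\ne b$, walk to $ab$.
4. Report the single outcome $ab$ to $\pi$, and follow $\pi$ until time expires.

The action $b$ does not depend on the learner's simultaneous action. Given $\theta$, the history reported to $\pi$, continued past the deadline if necessary, therefore has the law of an ordinary run of $\pi$.

If $b'=b$, the new policy earns exactly $u(\mathrm Cb)$ more than that run. Otherwise it earns at least $u(\mathrm Cb)-\Lambda(1+\min(\tau,T))$ more, where $\tau$ is the duration of the walk. Given $\theta$ and the history before the insertion,
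$$\Pr(b=\mathrm D)\le x+z,\qquad\Pr(b'\ne b)\le x+(x+z)y.$$
By Lemma A.1, the expected improvement given $\theta$ is at least
$$\Pr\nolimits_\theta(E)-\Lambda(x+z)-7\Lambda\,d\,\big(x+(x+z)y\big).$$
The definition of $d$ gives $(x+z)yd\le x+y+z$. So the improvement is at least $\Pr_\theta(E)-8\Lambda(xd+x+y+z)$. By (10), its mean is at least $2\kappa-48\Lambda\alpha-o(1)$. This exceeds $\kappa$ for small $\alpha$. ∎

**Lemma B.5.** *If $\nu$ is baited, $n>M$ and $s\in\{\mathrm{CD},\mathrm{DD}\}$, then*
$$Q_n(s,\nu,\mathrm C)\ge Q_n(s,\nu,\mathrm D)+\kappa/2 .$$

*Proof.* First take $s=\mathrm{DD}$, allowing any $n\ge M$. For either action $a$,
$$\begin{aligned}Q_n(\mathrm{DD},\nu,a)&=(1-\bar w)\,U_{n-1}(a\mathrm D,\nu^0)+\bar w\,U_{n-1}(a\mathrm C,\nu^1)\\&\le\mathbb E\,U_{n-1}(a\mathrm D,\nu')+7\Lambda\,\nu(wd)\\&\le U_{n-1}(a\mathrm D,\nu)+o(1)\\&\le U_n(a\mathrm D,\nu)-\kappa+o(1).\end{aligned}$$
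The first inequality is (6). The second uses (10), part 1 of Lemma A.3, and Lemma B.3, which gives $\eta W_{n-1}=O((\log T)^{-1/2})$. The third is Lemma B.4.

Since $u(\mathrm{DD})=0$, the case $a=\mathrm D$ says that defection falls short of the optimal value by at least $\kappa-o(1)$. This proves the lemma for DD and shows that C is optimal there. The case $a=\mathrm C$ then reads
$$U_n(\mathrm{CD},\nu)-U_n(\mathrm{DD},\nu)\ge\kappa-o(1)\qquad(n\ge M).\tag{11}$$

Now take $s=\mathrm{CD}$ and $n>M$. The advantage of C over D equals
$$(1-\bar y)\big[U_{n-1}(\mathrm{CD},\nu^0)-U_{n-1}(\mathrm{DD},\nu^0)\big]+\bar y\big[U_{n-1}(\mathrm{CC},\nu^1)-U_{n-1}(\mathrm{DC},\nu^1)\big].$$
The posterior $\nu^0$ differs from $\nu$ only by one more observation without a switch after CD, so it is again baited. Apply (11) to the first bracket and (7) to the second, noting that $\bar y\,\nu^1(xd)\le\nu(xd)$. By (10), the advantage is at least
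$$(1-4\alpha)\kappa-8\Lambda\alpha-o(1).$$
This exceeds $\kappa/2$ for small $\alpha$. ∎

### B.3 Proof of Theorem 1

Consider the pre-drawn responses of the bait to CD and to DC. By Hoeffding's inequality, the following holds except with probability $O(Te^{-\alpha^4M/2})=o(1/T)$. For every $N\in[M,T]$, the switching frequencies among the first $N$ responses are within $\alpha^2/2$ of $y$ and $z$ respectively.

On this event, if $\sigma<T$, the posterior after round $\sigma$ is baited and the last outcome is CD or DD. The sting increases only $N_{\rm CD}$ and $N_{\rm DD}$, so the posterior remains baited whatever the learner does.

By Lemma B.5, a $\delta$-accurate learner defects with conditional probability at most $2\delta/\kappa$ in each later round, apart from the last $M$. Every round of the sting in which it cooperates has outcome CD. Therefore
$$\mathbb EL\le\mathbb E\sigma+M+2\delta T/\kappa+o(1),$$
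and Lemma B.2 completes the proof. ∎

## C Derivation of the lower bound

*Proof of Theorem 2.* Let $L_0=c\sqrt T/\log T$. The implied constants below do not depend on $c$. Suppose that a complete history has $L\le L_0$ and that each of the learner's actions in it is optimal.

For large $T$ there is a $t\in[T/2,T-1]$ such that rounds $t$ and $t+1$ both have outcome CD. Let $\nu$ be the posterior after round $t$, and let $n=T-t$. The counts satisfy
$$N_{\rm CD}\ge T/3,\qquad k_{\rm CD},\,N_{\rm DC},\,N_{\rm DD}\le L_0 .$$
Hence $\bar y=O(L_0/T)$. By (2), except with probability $T^{-3}$, the parameter $y$ lies in an interval of length $O(\sqrt{L_0\log T}/T)$.

Since $d\le\min(T,1/z)+\min(T,1/w)$, inequality (3) gives $\nu(d)=O(L_0\log T)$. The same bound holds for the posterior $\nu^1$ after a switch at CD, because it has the same marginals for $z$ and $w$.

Apply (6), and then part 2 of Lemma A.3:
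$$\begin{aligned}Q_n(\mathrm{CD},\nu,\mathrm C)&\le-\ell+\mathbb E\,V_{n-1}(\mathrm{CD},\nu')+7\Lambda\,\bar y\,\nu^1(d)\\&\le-\ell+V_{n-1}(\mathrm{CD},\nu)+O\big(L_0^2\log^2T/T\big)+o(1)\\&\le-\ell+V_n(\mathrm{CD},\nu)+O(c^2)+o(1).\end{aligned}$$
For small $c$ and large $T$, cooperating in round $t+1$ is strictly suboptimal. This is a contradiction. ∎

## D Additional results

*Proof of Proposition 3.* Code C as $1$ and D as $0$, so that $u(ab)=2b-a$. The learner's total payoff is
$$2b_1-a_T+\sum_{t<T}(2b_{t+1}-a_t).$$
A term of the sum with $a_t=0$ is nonnegative and has mean $2q$ against a reactive co-player. A term with $a_t=1$ equals $\pm1$ and has mean $2p-1$.

Suppose the learner has observed $N$ responses to its cooperation, of which $k$ were cooperative. The corresponding terms sum to $Z=2k-N$. By (2), there is a constant $K$ such that $Z\le-K\sqrt{T\log T}$ implies $p\le\frac12-\frac1T$ with posterior probability at least $1-T^{-3}$.

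For such $p$ and any $q$, defecting forever beats every policy that cooperates now by at least $2/T$. For other $p$ it loses at most $T$. A Bayes-optimal learner therefore cooperates only when $Z>-K\sqrt{T\log T}$.

Apply this to the last round in which the learner cooperates, if there is one. At most two terms with $a_t=1$ are not yet included in $Z$ at that time. The total payoff is thus at least $-K\sqrt{T\log T}-3$. ∎

*Proof of Proposition 4.* Open with D and then run UCRL2 with $\xi=T^{-2}$. If the accumulated payoff ever falls below $-T^{3/4}$, stop and defect forever. This guarantees at least $-T^{3/4}-\ell$.

Under the prior, $x+z$ and $y+w$ are sums of two independent uniform variables, so $\Pr(d>r)\le4/r^2$. In particular $d$ has bounded mean. By the proof of Lemma A.2, UCRL2 without the stopping rule is within $O(\sqrt{T\log T})$ of the Bayes-optimal payoff.

Always defecting shows that $\rho^*(\theta)\ge0$. By (8), there is a constant $c'>0$ such that the rule stops with probability at most $1/T$ whenever $d(\theta)\le c'T^{1/4}/\sqrt{\log T}$. The remaining parameters have prior probability $O(\log T/\sqrt T)$. Stopping loses at most $\Lambda T$, so the rule costs $O(\sqrt T\log T)$ in expectation. ∎
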